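# Worst-Case Optimal One-Round Joins When Relations Are Stored Together

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing a join of relations with $m$ tuples on $p$ servers in one round takes load about $m/p^{1/\psi^*}$ in the worst case, where $\psi^*$ is the edge quasi-packing number. The lower bound assumes that every relation starts on its own input server. We ask what happens when the relations are grouped into *sites*, and we answer this for every full conjunctive query and every partition of its relations.

When $m$ is at least a sufficiently large power of $p$, the optimal load of algorithms that ship tuples is $\Theta(m/p^{1/\chi})$, for an explicit packing number $\chi$ of the query and the partition. The algorithm needs one summary of $p^{O(1)}$ words from each site. The lower bound, which uses a domain of size at least $m^3$, holds even if the sites first run an arbitrary interactive protocol of $m^{\delta}$ bits, for a constant $\delta>0$. It also holds, in bits, for arbitrary messages, provided no false answer is ever reported.

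We prove two further results about the extreme partitions. When all relations are separate, $\psi^*$ is always an integer, and the one-round bound is that of a Cartesian product contained in the query. The benefit of a single site can be obtained from any balanced initial distribution by one query-independent round of load $O(m/p)$. Thus, on large inputs, two rounds attain the optimal constant-round exponent of every join.

## 1 Introduction

A parallel database system pays for a join mainly by moving data. The Massively Parallel Computation (MPC) model measures this cost by the number of rounds and by the *load*, the largest amount of data that one of the $p$ servers receives in a round. Beame, Koutris and Suciu [5] showed that the worst-case load of one round is $m/p^{1/\psi^*}$, up to logarithmic factors, and that additional rounds can lower it by a polynomial factor.

In their one-round lower bound, the messages that carry a relation are computed from that relation alone. Databases, however, often keep several relations in one place. In this paper we determine how much such a placement is worth.

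Consider the query $R(x),S(x,y),T(y)$. If the three relations are stored separately, one round needs load $\Omega(m/p^{1/2})$. Suppose instead that $R$ and $S$ are at the same site, and for simplicity that $y$ has no skew. We can hash $S$ and $T$ on $y$, and send each tuple of $R$ wherever a matching tuple of $S$ goes. No server receives more of $R$ than of $S$, so the load is $O(m/p)$.

In general, a site cannot simply join its relations first, because the result may be much larger than the input. The effect of a placement is also hard to guess. Storing two of the three relations of the triangle query together gains nothing. For the 5-clique, splitting the ten relations into two 5-cycles lowers the load from $m/p^{1/4}$ to $m/p^{2/5}$, which no constant number of rounds can improve.

**Related Work.** The HyperCube algorithm is due to Afrati and Ullman [2]. One-round lower bounds with one input server per relation were developed in [3, 4, 5]. For a constant number of rounds, the exponent is the fractional edge cover number $\rho^*$ for binary relations [12] and for acyclic queries [11], but not in general [11]. Tao [16] handles binary relations in three rounds.

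The best general upper bound is the $\kappa$-Join algorithm of Frisk, Fan and Koutris [9], which improves on [1]. It has load $\tilde O(m/p^{1/\kappa})$ in a constant number of rounds. Its authors prove this tight for some families of queries and suggest that it may be tight for all. We know of no earlier characterization of the one-round load for relations that share sites.

Our algorithm takes two ideas from [9]: growing the shares along a sequence of vertex covers, and letting one atom guard another. We apply them to each potential answer, using only a short summary, and we need no semi-join round. Placing a tuple according to its join partners is a known technique in systems [18]. Our lower bound extends Finner's inequality [8] to sparse instances that are labelled independently at each site. The instances are built from flags of subspaces, a standard example of approximate product spaces (see [10]). We treat interaction by comparing a planted distribution with a product distribution, as in lower bounds for set disjointness [15].

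**Our Contributions.** In Section 2 we define the *placed quasi-packing number* $\chi(q,\Pi)$ of a query $q$ and a partition $\Pi$ of its atoms into sites. It equals $\psi^*$ when all atoms are separate, and $\kappa$ when there is one site.

Section 3 contains the main result. For $m\ge p^3$, one round with load $O(m/p^{1/\chi})$ tuples suffices once each site has posted a short summary. For $m\ge p^C$, where $C$ depends on the query, and domain size at least $m^3$, this is optimal up to a constant factor among algorithms that ship tuples. Algorithms with arbitrary messages and no false answers need $\Omega(m/p^{1/\chi})$ bits. Both lower bounds allow $m^\delta$ bits of prior interaction. Hence no histograms, samples or sketches of that size can replace storing relations together, even for separate relations.

In the same section we show that $\psi^*$ is the largest number of atoms that each have a private variable among the chosen atoms. We also remove the linear programs from the bound of [5], for all relation sizes.

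In Section 4 we implement the one-site algorithm in the ordinary MPC model, for arity at most $a$ and $m\ge p^{4a+1}$. It takes two rounds, needs no statistics other than $m$, and has load $O(m/p^{1/\kappa})$. Its first round does not depend on the query.

## 2 Background

### 2.1 The MPC Model with Sites

We fix a full conjunctive query $q$ without self-joins. It has a set $V$ of $k$ variables and $\ell$ atoms, each of arity between $1$ and $a$. We treat an atom $e$ as a set of variables; different atoms may have the same set. An instance consists of relations $R_e\subseteq[n]^e$ with at most $m$ tuples each. The parameters $m$, $n$ and $p\ge2$ are known to everyone. Hidden constants depend only on $q$.

A *placement* $\Pi$ is a partition of the atoms into *sites*. Each site acts as one input server and sees all of its relations. Random bits are shared, and local computation is free. A one-round algorithm has two phases.

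1. *Coordination.* The sites run a blackboard protocol, with any number of turns, that writes at most $b$ bits in total. Everyone sees the blackboard.
2. *Shipping.* Each site sends one message to each of the $p$ servers, and the servers produce the output.

In the *tuple model*, a message is a set of input tuples, a server outputs the join of what it receives, and load is counted in tuples. In the *bit model*, messages are arbitrary, load is counted in bits, and a server must never output a tuple that is not an answer. An execution *succeeds with load $L$* if every answer is output and no server receives more than $L$.

### 2.2 Residual Queries and Placements

For $X\subseteq V$, the residual query $q_X$ has the atoms $e\setminus X$ that are nonempty. A *fractional edge packing* gives the atoms weights $u_e\ge0$, with total at most 1 at every variable. A *fractional vertex cover* gives the variables nonnegative weights, with total at least 1 in every atom. The maximum weight of a packing equals the minimum weight of a cover. For a vector $\sigma$ we write $\sigma(Y)=\sum_{y\in Y}\sigma_y$.

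An atom $e$ is *exposed at $X$* if $e\setminus X\neq\emptyset$ and no atom $f$ **at the same site** satisfies $e\setminus X\subsetneq f\setminus X$. Let $\tau(X)$ be the maximum weight of a fractional edge packing of the sets $e\setminus X$ with $e$ exposed at $X$. The *placed quasi-packing number* is

$$\chi(q,\Pi)=\max_{X\subseteq V}\tau(X).$$

For singleton sites this is the definition of $\psi^*$ in [5], and for one site it is the definition of $\kappa$ in [9]. Merging sites exposes no new atom, so $1\le\kappa\le\chi\le\psi^*$.

### 2.3 Previous Results

For separate relations of sizes $M_e$ bits, much larger than $p$, it is shown in [5] that the optimal one-round load is, up to polylogarithmic factors,

$$L^*=\max_{X\subseteq V}\ \max_{u}\ \Big(\frac{\prod_e M_e^{u_e}}{p}\Big)^{1/\sum_e u_e},$$

where $u$ ranges over the nonzero fractional edge packings of $q_X$.

We use two standard inequalities besides the Chernoff and Hoeffding bounds. *McDiarmid's inequality* concerns a function $F$ of independent arguments that changes by at most $d_j$ when argument $j$ changes. It states that $\Pr[F>\mathbb EF+z]\le\exp(-2z^2/\sum_j d_j^2)$. *Hölder's inequality* states that $\int\prod_j Y_j^{u_j}\le\prod_j(\int Y_j)^{u_j}$ for nonnegative $Y_j$ and $u_j$. It holds for every measure if $\sum_j u_j=1$, and for probability measures if $\sum_j u_j\le1$.

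## 3 One-Round Algorithms

### 3.1 An Optimal Algorithm

Let $t=p^{1/\chi}$, so that $1<t\le p$. We will use $O(p)$ virtual servers with load $O(m/t)$. Each real server simulates a constant number of them.

**Summaries.** A *masking* of $R_e$ replaces some entries of its tuples by the symbol $*$. We require that, in each column, each value is masked in at most $m/p^3$ tuples. The masked version of a tuple is its *pattern*, and the *summary* of $R_e$ lists the patterns with their multiplicities.

A site masks exactly the values that occur at most $m/p^3$ times in their column, which leaves $O(p^{3a})$ patterns. It then posts the summaries. The analysis below applies to every masking, a fact that we need in Section 4.

For nonempty $Y\subseteq e$, let $\mu_e(w_Y)$ be the number of tuples of $R_e$ whose pattern shows the values $w_Y$ on $Y$, divided by $m$. For $Y=\emptyset$ put $\mu_e(w_Y)=1$. Summing $\mu_e$ over all extensions of $w_Y$ to a fixed larger set gives at most $\mu_e(w_Y)$.

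**Plans.** A *plan* $(X,h,\sigma,G)$ fixes the variables in $X$ to values $h$. It gives a share exponent $\sigma_y\ge0$ to each $y\notin X$, and it names a set $G$ of atoms, called *guides*.

**Lemma 3.1.** *The summaries determine a list of plans with the following properties.*

1. *The sum of $t^{\sigma(V\setminus X)}$ over all plans is $O(p)$.*
2. *In each plan, every atom $e\not\subseteq X$ has a guide $f$ at its own site with $e\setminus X\subseteq f$.*
3. *For every $w\in[n]^V$ there is a plan with $h=w_X$ such that, for all $f\in G$ and $Y\subseteq f\setminus X$,*

$$\mu_f\big(w_{(f\cap X)\cup Y}\big)\le t^{\sigma(f\setminus(X\cup Y))-1}.\tag{1}$$

*Proof.* For each $X$, fix a minimum fractional vertex cover $v^X$ of the residual atoms exposed at $X$. Its weight is at most $\chi$.

Given $w$, we run a process over time $s\in[0,1]$, starting from $X=\emptyset$ and $\sigma=0$. At all times, $G$ consists of the atoms that were exposed at every set $X$ visited so far. We maintain the inequalities

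$$\mu_f\big(w_{(f\cap X)\cup Y}\big)\le t^{\sigma(f\setminus(X\cup Y))-s}\qquad(f\in G,\ Y\subseteq f\setminus X).\tag{2}$$

They hold at the start, because $\mu_f\le1$.

Let $s$ grow at rate 1 and $\sigma$ at rate $v^X$. The inequalities with $Y=\emptyset$ remain true, since $v^X(f\setminus X)\ge1$ for $f\in G$. As soon as an inequality with $Y\ne\emptyset$ is tight at a time $s<1$, we record one such pair $(f,Y)$ as an *event*. We then replace $X$ by $X\cup Y$ and discard the coordinates of $\sigma$ in $Y$. The new inequality for $(f',Y')$ is the old one for $(f',Y'\cup(Y\cap f'))$, so (2) is preserved.

After at most $k$ events we reach $s=1$. Our list consists of the distinct final states, over all $w$. This proves property 3.

At an event $(f,Y)$, divide the tight inequality by the inequality for $(f,\emptyset)$. With $X$ denoting the set before the event, we get

$$\frac{\mu_f(w_{(f\cap X)\cup Y})}{\mu_f(w_{f\cap X})}\ge t^{-\sigma(Y)}.$$

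Let $\pi$ be the product of these ratios over all events. The total growth of $\sigma$ is at most $\chi$, and an event discards $\sigma(Y)$ of it. Hence the final state satisfies $t^{\sigma(V\setminus X)}\le t^\chi\pi=p\pi$.

Now fix the sequence of events. Each event occurs at the first moment of its phase at which its recorded inequality is tight. Therefore the final values $h$ determine all the event times, the plan, and $\pi$. Summing over the blocks $Y$ in reverse order shows that $\sum_h\pi\le1$. There are $O(1)$ sequences of events, and property 1 follows.

For property 2, let $X_0\subset\dots\subset X_r=X$ be the sets visited. Among the atoms at the site of $e$ that contain $e\setminus X$, choose $f$ with $(|f\setminus X_r|,\dots,|f\setminus X_0|)$ lexicographically largest. Suppose that $f\setminus X_j\subsetneq f'\setminus X_j$ for some $j$ and some $f'$ at this site. Then $f\setminus X_i\subseteq f'\setminus X_i$ for all $i\ge j$, so $f'$ would be a better choice. Thus $f$ is exposed at every $X_j$, and $f\in G$. ∎

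**Cells.** For each plan and each $y\notin X$, let $p_y=\lceil t^{\sigma_y}\rceil$, and draw an independent, fully random function $H_y:[n]\to[p_y]$. The *cells* of the plan are the points $c\in\prod_{y\notin X}[p_y]$. By Lemma 3.1 there are $O(p)$ cells in total.

Let $f$ be a guide, and consider a pattern of $R_f$ whose masked positions form the set $Z$. The pattern is *admissible* if $Z\cap X=\emptyset$, it agrees with $h$, and it satisfies (1) for all $Y\subseteq f\setminus(X\cup Z)$. A tuple $w\in R_f$ is *assigned* to the cell $c$ in two cases:

- its pattern is admissible, and $H_y(w_y)=c_y$ for all $y\in f\setminus X$;
- it agrees with $h$, and one of its entries in $X$ is masked.

At most $am/p^3$ tuples are of the second kind. Let $mN_{c,f}$ be the number of the first kind. Other sites cannot compute $N_{c,f}$, but from the summary they can compute the estimate

$$\Lambda_{c,f}=\frac1m\sum_w\ \prod_{y\in f\setminus(X\cup Z_w)}\mathbf 1[H_y(w_y)=c_y]\ \prod_{y\in Z_w}\frac1{p_y}.$$

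Here $w$ ranges over the tuples with admissible patterns, and $Z_w$ is the set of masked positions of $w$.

**Lemma 3.2.** *For every fixed integer $r\ge1$ we have $\mathbb E(t\Lambda_{c,f})^r=O(1)$. For every $K>0$,*

$$\Pr[N_{c,f}>\Lambda_{c,f}+2^aK/t]\le2^ae^{-2K^2p/a}.$$

*Proof.* Split both quantities into at most $2^a$ terms $N^Z$ and $\Lambda^Z$, according to the set of masked positions. Fix $Z$, and let $U=f\setminus(X\cup Z)$. An admissible pattern is then determined by its values $w\in[n]^U$. Let $\alpha(w)$ be its multiplicity divided by $m\prod_{y\in Z}p_y$. For $Y\subseteq U$ and any values $z$ on $Y$,

$$\sum_{w:\,w_Y=z}\alpha(w)\le\frac1t\prod_{y\in U\setminus Y}p_y.\tag{3}$$

Indeed, if the sum is nonempty, this follows from (1) for any one of its patterns.

Expand $\mathbb E(\Lambda^Z)^r$ as a sum over $w^1,\dots,w^r$. Fix $w^1,\dots,w^{j-1}$, and let $Y$ be the set of positions at which $w^j$ repeats a value seen earlier in that position. Given that the earlier patterns hash to $c$, so does $w^j$ with probability $\prod_{y\in U\setminus Y}1/p_y$. For each $Y$ there are at most $r^{|Y|}$ choices of $w^j_Y$. By (3), the sum over $w^j$ contributes a factor of at most $\sum_Y r^{|Y|}/t\le(r+1)^a/t$. Hence $\mathbb E(t\Lambda^Z)^r\le(r+1)^{ar}$, and Minkowski's inequality gives the first claim.

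For the second claim, fix $H_y$ for all $y\notin Z$. Then $N^Z$ has mean $\Lambda^Z$, and it is a function of the independent values $H_y(v)$ with $y\in Z$. Changing $H_y(v)$ changes $mN^Z$ by at most the number of tuples in which $v$ is masked at $y$. The resulting bounds on the change of $N^Z$ are each at most $p^{-3}$, and their sum is at most $a$. McDiarmid's inequality gives

$$\Pr[N^Z>\Lambda^Z+K/t]\le e^{-2K^2p^3/(at^2)}\le e^{-2K^2p/a}.$$

A union bound over $Z$ finishes the proof. ∎

**Shipping.** Let $d_c$ be the least positive integer that is at least $t\Lambda_{c,f}$ for all guides $f$. By Lemma 3.2, $\mathbb E\sum_c d_c^{\,\ell}\le C_1p$ for a constant $C_1$. The sites read independent draws of all the hash functions from the shared random bits. They use the first draw with $\sum_c d_c^{\,\ell}\le2C_1p$, which they can recognize without communicating.

Cell $c$ receives a grid $[d_c]^G$ of virtual servers, so there are $O(p)$ of these in total. In each plan, tuples are sent by three rules.

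1. For a guide $f$, a fresh random hash of the whole tuple splits the tuples assigned to $c$ into $d_c$ parts. Part $j$ goes to the servers of $c$ whose $f$-coordinate is $j$.
2. Every other atom $e\not\subseteq X$ *follows* a fixed guide $f$ given by Lemma 3.1. A tuple of $R_e$ that agrees with $h$ goes to each server of the plan that receives a tuple of $R_f$ with the same values on $e\setminus X$.
3. For $e\subseteq X$, the tuple $h_e$ goes to all servers of the plan, if it is in $R_e$.

Only rule 2 needs two relations to be at the same site.

**Theorem 3.3.** *Let $m\ge p^3$. For every query $q$ and placement $\Pi$, there is a one-round algorithm in the tuple model in which each site posts one summary of $O(p^{3a}\log n)$ bits. It always outputs all answers, and with probability at least $1-1/(2p)$ its load is $O(m/p^{1/\chi(q,\Pi)})$.*

*Proof.* Let $w$ be an answer, and take the plan that Lemma 3.1 provides for it. For each guide $f$, either $w_f$ has a masked entry in $X$ or its pattern is admissible. So $w_f$ is assigned to the cell $(H_y(w_y))_{y\notin X}$. One virtual server of this cell receives all these tuples, and rules 2 and 3 bring it the remaining tuples of $w$.

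Selecting the draw conditions the hash functions on an event of probability at least $1/2$. This at most doubles the failure probabilities in Lemma 3.2. Take $K$ to be a large constant. With probability at least $1-1/(4p)$, every cell $c$ is then assigned $O(d_cm/t)$ tuples of each guide. Since $m/t\ge p^2$, a Chernoff bound shows that all parts in rule 1 have size $O(m/t)$, except with probability $1/(4p)$.

A tuple of $R_e$ that agrees with $h$ is determined by its values on $e\setminus X$. Hence, under rule 2, a virtual server receives no more tuples of $R_e$ than of its guide. Rule 3 adds at most $\ell$ tuples. ∎

**Example 3.4.** Consider the triangle $R(x,y),S(y,z),T(z,x)$, and suppose that $x$ takes one value throughout $R$ and $T$, which have $m$ tuples each. The process fixes $x$ at time 0, leaving $R(y),S(y,z),T(z)$. With one site, only $S$ remains exposed, and $R$ and $T$ follow it. If $S$ is stored apart from the other two, all three atoms remain exposed. Then $y$ and $z$ both need share $t$, and the plan uses $t^2$ servers.

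### 3.2 Lower Bounds

**Theorem 3.5.** *For every query $q$ and placement $\Pi$ there are constants $C,\delta>0$ such that the following holds. Let $m\ge p^C$, $n\ge m^3$ and $b\le m^\delta$. Suppose that a randomized one-round algorithm with $b$ bits of coordination succeeds with load $L$, with probability at least $1/2$, on every instance. Then*

$$L=\Omega\big(m/p^{1/\chi(q,\Pi)}\big),$$

*counted in tuples in the tuple model and in bits in the bit model.*

The proof is in Appendix A. The random matchings of [5] cannot be used here, because a site could discard the tuples that have no partner among its own relations. We give each site a highly connected instance in which its exposed relations all have size $\Theta(m)$. The sites label their values independently, apart from one planted answer, and we show that a short conversation does not help to route this answer.

When $n$ is polynomial in $m$ and $C$ is large enough, the summaries of Theorem 3.3 fit in $m^\delta$ bits. The two theorems then match up to a constant factor in the tuple model, and up to a factor $O(\log n)$ in the bit model.

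### 3.3 Discussion

**Separate Relations.** Every value of $\psi^*$ computed in [5] is an integer, although $\psi^*$ is defined by fractional packings. We show that this is always so. Call a set $F$ of atoms *irredundant* if each of its atoms has a *private* variable, one that occurs in no other atom of $F$. The proof rests on the familiar fact that minimal covers are irredundant (compare [7]).

**Theorem 3.6.** *For every query, all positive sizes $M_e$ and all $p\ge2$,*

$$L^*=\max_{F\ne\emptyset\text{ irredundant}}\Big(\frac{\prod_{e\in F}M_e}{p}\Big)^{1/|F|}.$$

*In particular, $\psi^*$ is the largest size of an irredundant set of atoms.*

*Proof.* Let $L$ be the right-hand side. Given $F$, keep one private variable of each of its atoms and put all other variables in $X$. The indicator vector of $F$ is a packing of $q_X$, so $L^*\ge L$.

Conversely, put $d_e=\log(M_e/L)$. Then $\sum_{e\in F}d_e\le\log p$ for every irredundant $F$. Fix $X$. Among the vectors $\sigma\ge0$ with $\sigma(e\setminus X)\ge d_e$ for all $e\not\subseteq X$, take one of minimum total weight. Every variable of positive weight lies in an atom whose constraint is tight. Let $F$ be an inclusion-minimal set of tight atoms that covers these variables. By minimality, $F$ is irredundant. For every packing $u$ of $q_X$,

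$$\sum_e u_ed_e\le\sigma(V\setminus X)\le\sum_{e\in F}\sigma(e\setminus X)=\sum_{e\in F}d_e\le\log p.$$

This rearranges to $(\prod_e M_e^{u_e}/p)^{1/\sum_e u_e}\le L$. Taking equal sizes gives the last statement. ∎

Thus, for separate relations, the worst-case bound is always that of a Cartesian product. A non-integer value of $\chi$ can occur only when relations share a site.

If $q$ is a simple graph, the irredundant sets are its star forests. A spanning star forest with $c$ components has $k-c$ edges, and the least possible $c$ is the domination number [14]. So $\psi^*$ equals $k$ minus the domination number, and computing $\psi^*$ or $\chi$ is NP-hard.

**Intermediate Placements.** Table 1 gives some values of $\chi$. Here $K_k$ is the clique query, and $W_k=R(x_1,\dots,x_k),S_1(x_1),\dots,S_k(x_k)$.

| Query | Placement | $\kappa$ | $\chi$ | $\psi^*$ |
|---|---|---|---|---|
| $W_k$ | $R$ shares its site with exactly $j$ unary atoms | $1$ | $\max\{1,k-j\}$ | $k$ |
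| $K_3$ | any two sites | $3/2$ | $2$ | $2$ |
| $K_5$ | two 5-cycles | $5/2$ | $5/2$ | $4$ |
| $K_k$ | a star with $j$ edges, $1\le j\le k-3$, and the rest | $k/2$ | $(k-1+j)/2$ | $k-1$ |

*Table 1: The placed quasi-packing number for several placements.*

For $W_k$, a unary atom stored with $R$ is exposed only when a single variable remains. The other $k-j$ unary atoms are disjoint, which gives the first row.

For a simple graph, call $v\notin X$ *stranded* if some site has an edge from $v$ to $X$ but none from $v$ to $V\setminus X$. Let $I$ be the set of stranded vertices. The exposed residual atoms are the edges outside $X$ and the singletons of $I$. Hence $\tau(X)$ is $|I|$ plus the fractional matching number of the graph with $X\cup I$ removed. In particular, $\tau(X)\le(k-|X|+|I|)/2$.

In $K_3$, removing the common vertex of the two edges that share a site strands both other vertices. In $K_5$, removing one vertex strands none, and removing two strands exactly one. So $\tau(X)\le2$ for all $X\ne\emptyset$, while $\tau(\emptyset)=5/2$.

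In the last row, removing the centre of the star strands its $j$ leaves and gives the stated value. If at least three vertices remain, then $I$ consists either of leaves or of the centre alone, so $|I|\le j$. If at most two remain, then $\tau(X)\le2$. Together with $\tau(\emptyset)=k/2$, this shows that no set $X$ does better.

**Self-Joins.** Treating the occurrences of a relation as different relations preserves the upper bound of [5]. It need not preserve optimality when each relation is on one input server. Suppose that no atom is repeated and no variable repeats within an atom. Then Theorems 3.3 and 3.5 apply, with a domain $k$ times larger, to the placement that groups atoms by relation name.

For the upper bound, each input server makes copies of its relation. For the lower bound, it tags every value with its variable and takes the union of the relations of its atoms. The servers then keep only the correctly tagged answers. For example, $E(x,y),E(y,z),E(z,x)$ has exponent $3/2$ in this model, rather than 2.

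## 4 Two-Round Algorithms

We now turn to the ordinary MPC model. There are no input servers and no blackboard, and each of the $p$ servers starts with an arbitrary $O(m/p)$ of the tuples. We show that a site need not be a single machine. It is enough to store each tuple at the hash locations of its infrequent values, much as in the random vertex partition of [13].

**Theorem 4.1.** *Let $m\ge p^{4a+1}$. Every full conjunctive query of arity at most $a$ can be computed in two MPC rounds, with no statistics other than $m$. The first round does not depend on the query. With probability at least $1-1/p$, the two rounds have loads of $O(m/p)$ and $O(m/p^{1/\kappa})$ words.*

*Proof.* A server masks a value in a column of $R_e$ if it holds at most $m/p^4$ tuples of $R_e$ with that value in that column. Summing over the servers shows that this is a masking. Each server has $O(p^3)$ unmasked values, and hence $O(p^{3a})$ patterns.

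A shared random function gives each value a *home* server. In the first round, every server broadcasts its patterns with their multiplicities. It also sends each tuple, with its pattern, to the home of each of its masked values.

The broadcasts have load $O(p^{3a+1})=O(m/p)$. There are $O(m)$ masked entries, and each value accounts for $O(m/p^3)$ of them. By a Chernoff bound, every home receives $O(m/p)$ tuples, except with probability $1/(2p)$.

All servers now know the summaries. Call a value *public* if it appears in some pattern; there are $O(p^4)$ public values. In the second round we run the algorithm of Section 3.1 for the placement with one site. The original holder of a tuple can apply rules 1 and 3.

For rule 2, let $e$ follow $f$, and let $w\in R_e$ agree with $h$. There are two cases.

- Some $y\in e\setminus X$ has a value $w_y$ that is not public. Take the first such $y$. The value $w_y$ is masked wherever it occurs. Its home therefore holds $w$ and every tuple of $R_f$ with the value $w_y$ at $y$, together with their patterns. This server applies rule 2 to $w$.
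- All values of $w$ on $e\setminus X$ are public. The original holder then sends $w$ to all virtual servers of the plan. Each plan has $O(p^{4a})=O(m/p)$ such tuples.

Correctness and the load bound follow from Theorem 3.3, whose proof applies to every masking. ∎

**Corollary 4.2.** *Let $q$ have no self-joins, and let $m\ge p^C$ and $n\ge m^3$, for a large enough constant $C$. Consider constant-round MPC algorithms that never report a false answer and succeed with probability at least $1/2$, and count a server's initial data in its load. Among these, the load of Theorem 4.1 is optimal up to a factor $O(\log n)$. It is optimal up to a constant factor if a server must receive all the tuples of each answer that it reports.*

*Proof.* A single site that holds the whole input can simulate the algorithm. It sends each server its initial data and everything that it would receive, which takes $O(L+p)$ bits, or $O(L)$ tuples in the second setting. Theorem 3.5 with $\chi=\kappa$ now applies. ∎

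In particular, two rounds suffice for cliques on large inputs, a question left open in [5].

## 5 Conclusion

For large inputs, the one-round load of a join is determined by packings of its residual queries, in which an atom may be dropped exactly when a larger one is stored with it. Separate relations give an integer exponent, and a single site gives the multi-round exponent.

Our characterization assumes that each relation is at exactly one site and that all relations have the same size bound. Replicated relations and unequal sizes remain open. So do the range where $m$ is a small power of $p$, and the factor $\log n$ in the bit model.

## Appendix A: Proof of the Lower Bound

We prove Theorem 3.5. Since $m\ge2^C$, choosing $C$ large lets us assume that $m$ exceeds any given constant.

Fix $X$ with $\tau(X)=\chi$. We give the variables of $X$ a constant value and omit them from the notation. From now on the remaining variables are $1,\dots,k$, and $e$ stands for $e\setminus X$.

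For each site $g$, let $E_g$ contain one exposed atom for each distinct set of variables among its exposed atoms. Then $E_g$ is an antichain, and every nonempty atom of $g$ is contained in a member of $E_g$. A site with $E_g=\emptyset$ will hold fixed data, and we leave it out of all products. Fix a packing $u$ of $\bigcup_g E_g$ with total weight $\chi$.

### A.1 Templates

We first construct a distribution that behaves almost like a product, while its projections on the members of an antichain all have about the same size.

**Lemma A.1.** *Let $E$ be a nonempty antichain of nonempty subsets of $[k]$. There are constants $c,\gamma>0$ such that, for all large $m$, some finitely supported random tuple $T=(T_1,\dots,T_k)$ has the following properties, with $\lambda=m^{-\gamma}$.*

- **(T1)** *For each $e\in E$, the projection $T_e$ is uniform on a set $S_e$ with $cm\le|S_e|\le m$.*
- **(T2)** *Given any value of $T_{<i}$, each value of $T_i$ has probability at most $\lambda^2$.*
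- **(T3)** *If $Y\in[0,1]$ is a function of $(T_j)_{j\ne i}$, then $\mathbb E\,\big|\mathbb E[Y\mid T_{\le i}]-\mathbb E[Y\mid T_{<i}]\big|\le\lambda$.*

*Proof.* If $E=\{e\}$, take independent coordinates, each uniform on $\lfloor m^{1/|e|}\rfloor$ values. So let $|E|\ge2$, and let $N>k$ be a constant to be chosen.

For each $f\in E$, write $[k]\setminus f=\{i_1<\dots<i_r\}$. Independently for each $f$, draw a uniformly random flag $U_1\subset\dots\subset U_r$ of subspaces of $\mathbb F_{Q_f}^{2N}$ with $\dim U_j=N+j$. Make $U_j$ a component of $T_{i_j}$. Each $T_i$ also gets an independent *free* component, uniform on $Q_0$ values.

*Sizes.* The projection $T_e$ sees the part of flag $f$ indexed by $e\setminus f$. This part is uniform over all flags with the corresponding dimensions. Let $b_0,b_1,\dots$ be the successive gaps between these dimensions, from $0$ up to $2N$. The number of such flags is a Gaussian multinomial coefficient, which is $\Theta(Q_f^{d_{e,f}})$ with $d_{e,f}=\sum_{i<j}b_ib_j$.

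We have $d_{e,e}=0$. For $e\ne f$, the set $e\setminus f$ is nonempty. The first and last gaps are then $N+O(k)$, and the others sum to at most $k$, so $d_{e,f}=N^2+O(kN)$.

As $N$ grows, $(d_{e,f}/N^2)$ therefore tends to the matrix with zeros on the diagonal and ones elsewhere. This matrix is invertible, and its inverse maps the all-ones vector to a positive vector. By continuity, for large $N$ and small $\eta>0$, the system

$$\sum_f d_{e,f}\,y_f=1-\eta|e|\qquad(e\in E)$$

has a positive solution.

Let $Q_0=\lfloor\bar m^\eta\rfloor$, and let $Q_f$ be the largest power of two that is at most $\bar m^{y_f}$. Then $|S_e|=\Theta(\bar m)$ for every $e\in E$. Taking $\bar m$ to be a small constant multiple of $m$ gives (T1). The free components give (T2) if $2\gamma<\eta$.

*Correlations.* The *maximal correlation* of a pair $(A,B)$ is the least $\varrho\ge0$ such that $\operatorname{Var}\mathbb E[Y\mid A]\le\varrho^2\operatorname{Var}Y$ for all functions $Y$ of $B$. For a tuple of independent pairs, it is the largest of their maximal correlations [17].

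Condition on $T_{<i}$. The different flags and free components remain independent. To bound the maximal correlation of $T_i$ and $T_{>i}$, it thus suffices to consider one flag with $i=i_j$ and $j<r$. A random flag is a Markov chain, so we need only the pair $(U_j,U_{j+1})$. Modulo $U_{j-1}$, where $U_0=0$, this is a uniformly random incident pair of subspaces of dimensions $d-1$ and $d$ in some $\mathbb F_Q^D$, with $2\le d<D$.

Write $[j]=(Q^j-1)/(Q-1)$. The Grassmann graph joins two $d$-dimensional subspaces if they meet in dimension $d-1$. Its distinct eigenvalues, in decreasing order, are

$$\theta_j=Q^{j+1}[d-j][D-d-j]-[j],\qquad 0\le j\le\min\{d,D-d\}$$

(see [6, Theorem 9.3.3]). The squared maximal correlation of our pair is the second eigenvalue of the walk that steps down one dimension and back up. The matrix of this walk is proportional to the adjacency matrix plus $[d]$ times the identity. Its second eigenvalue is therefore

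$$\frac{\theta_1+[d]}{\theta_0+[d]}=\frac{Q[d-1][D-d]}{[d]\,(Q[D-d]+1)}<\frac1Q.$$

Given $T_{<i}$, the variable $Y$ in (T3) is a function of $T_{>i}$ with variance at most 1. So (T3) holds if $2\gamma<\min_f y_f$. ∎

### A.2 The Instances

Take a template $T^g$ for each $E_g$, with common constants $c$ and $\gamma\le1/2$. Set $\delta=\gamma$. The *data* $D_g$ of site $g$ consists of the following independent choices:

- a uniform label $\varphi_i(v)\in[n]$ for each $i\in[k]$ and each possible value $v$ of $T^g_i$;
- a uniformly random subset $B_e\subseteq S_e$ for each $e\in E_g$.

For $e\in E_g$, let $R_e=\varphi(B_e)$, where labels are applied to each coordinate. For any other atom $e$ of the site, let $R_e$ be the image under $\varphi$ of the whole support of $T^g_e$. An atom with no remaining variables gets its one constant tuple. All relations have at most $m$ tuples.

Under the *null distribution* $P_0$, all the $D_g$ and $T^g$ are independent. The labelled tuple $A^g=\varphi(T^g)$ is uniform on $[n]^k$. The *planted distribution* $P_1$ is $P_0$ conditioned on all the $A^g$ being equal, and we call their common value $A$. Under $P_1$, the tuple $A$ is uniform and the sites are independent given $A$. Each single pair $(D_g,T^g)$ has the same law under both distributions. A site sees only its relations, and is not told $T^g$.

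### A.3 A Product Inequality

In this subsection, fix for each site a set $\mathcal D_g$ of possible data with $P_0(\mathcal D_g)\ge2^{-\beta}$. Expectations at site $g$ are taken with $D_g$ conditioned on $\mathcal D_g$, and with $T^g$ independent of $D_g$. We drop the index $g$ when only one site is involved.

For a random variable $Y$ at a site and $x\in[n]^k$, define

$$\langle Y\rangle_i(x)=n^i\,\mathbb E\big[Y\cdot\mathbf 1[A_{\le i}=x_{\le i}]\big].$$

This turns random variables at different sites into functions on the common space $[n]^k$. Averages and norms on this space refer to the uniform measure. We have $\|\langle Y\rangle_i\|_1\le\mathbb E|Y|$, and the average of $\langle Y\rangle_i$ over $x_i$ is $\langle Y\rangle_{i-1}$. Put $\zeta=\lambda\sqrt{2(\beta+1)}$.

**Lemma A.2.** *If $Y\in[0,1]$ is a function of $(D,T_{<i})$, then $\|\langle Y\rangle_i-\langle Y\rangle_{i-1}\|_1\le\zeta$.*

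*Proof.* Let $\xi(x_{\le i})$ be the sign of the difference, and let $\bar\xi(x_{<i})$ be its average over $x_i$. These are fixed functions. The norm equals $\mathbb E[Y(\xi(A_{\le i})-\bar\xi(A_{<i}))]$. This is at most $\mathbb E|\Delta|$, where

$$\Delta=\sum_v\Pr[T_i=v\mid T_{<i}]\,\big(\xi(A_{<i},\varphi_i(v))-\bar\xi(A_{<i})\big).$$

First ignore the conditioning on $\mathcal D$, and fix $T_{<i}$ and the labels of the earlier coordinates. The terms of $\Delta$ are then independent and centred. By (T2), the squares of their coefficients sum to at most $\lambda^2$. Hoeffding's lemma bounds the mean of $e^{s|\Delta|}$ by $2e^{s^2\lambda^2/2}$ for every $s>0$.

Conditioning on $\mathcal D$ multiplies this bound by at most $2^\beta$. By Jensen's inequality, $\mathbb E|\Delta|\le(\beta+1)/s+s\lambda^2/2$. The best choice of $s$ gives $\zeta$. ∎

**Lemma A.3.** *Suppose that $\zeta\le1$. For each $g$ and $e\in E_g$, let $I_e\in\{0,1\}$ be a function of $(D_g,T^g_e)$ with $\mathbb E[I_e\mid D_g]\le\varepsilon$. Then*

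$$\mathbb E_x\prod_g\min\Big\{1,\Big\langle\prod_{e\in E_g}I_e\Big\rangle_k\Big\}\le\varepsilon^\chi+O(\zeta^\alpha),$$

*where $\alpha>0$ depends only on the packing $u$.*

*Proof.* Dropping the atoms with $u_e=0$ can only increase the left side, so assume that all weights are positive. Define

$$F_e^i=\mathbb E[I_e\mid D_g,T^g_{\le i}],\qquad \Phi_g^i=\prod_{e\in E_g}(F_e^i)^{u_e},\qquad W_g^i=\min\{1,\langle\Phi_g^i\rangle_i\}.$$

The left side of the lemma is $\mathbb E_x\prod_g W_g^k$, and $\prod_g W_g^0\le\varepsilon^\chi$. It therefore suffices to prove, for each $i$, that

$$\mathbb E_x\prod_g W_g^i\le\mathbb E_x\prod_g W_g^{i-1}+O(\zeta^\alpha).\tag{4}$$

Let $U_g$ be the total weight of the atoms of $E_g$ that contain $i$. The packing constraint says that $\sum_g U_g\le1$. We take $\alpha$ to be the smallest positive number among the $u_e$ and the $1-U_g$, over all $e$, $g$ and $i$.

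*One site.* For $e\ni i$, let $r_e=F_e^i/F_e^{i-1}$. If the denominator vanishes, then so does the numerator, and we put $r_e=1$. In either case $\mathbb E[r_e\mid D,T_{<i}]=1$. Since $|y^u-z^u|\le|y-z|^u$ for $y,z\ge0$ and $0<u\le1$,

$$\Phi^i\le\Phi^{i-1}\prod_{e\ni i}r_e^{u_e}+\sum_{e\not\ni i}|F_e^i-F_e^{i-1}|^{u_e}.\tag{5}$$

Apply (T3) for each fixed $D$, and then Jensen's inequality. This shows that the last sum has expectation $O(\lambda^\alpha)$, which is $O(\zeta^\alpha)$.

Put $Z_e=\langle\Phi^{i-1}r_e\rangle_i$ and $\bar\Phi=\langle\Phi^{i-1}\rangle_{i-1}$. Both $\Phi^{i-1}$ and $A_{<i}$ are functions of $(D,T_{<i})$. Hence the average of $Z_e$ over $x_i$ is exactly $\bar\Phi$, and in particular $\|Z_e\|_1\le1$. For each $x$, Hölder's inequality gives

$$\Big\langle\Phi^{i-1}\prod_{e\ni i}r_e^{u_e}\Big\rangle_i\le\langle\Phi^{i-1}\rangle_i^{\,1-U}\prod_{e\ni i}Z_e^{u_e}.\tag{6}$$

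Let $\Psi=\bar\Phi^{\,1-U}\prod_{e\ni i}Z_e^{u_e}$. If $U=1$, this is the right side of (6). If $U<1$, then Hölder's inequality over $x$ and Lemma A.2 bound the $L_1$ distance between the two by

$$\|\langle\Phi^{i-1}\rangle_i-\bar\Phi\|_1^{1-U}\prod_{e\ni i}\|Z_e\|_1^{u_e}\le\zeta^{1-U}\le\zeta^\alpha.$$

Together with (5), this shows that $W_g^i$ is at most $\min\{1,\Psi_g\}$ plus a nonnegative function of $L_1$ norm $O(\zeta^\alpha)$.

*All sites.* Since $W_g^i$ and $\min\{1,\Psi_g\}$ lie in $[0,1]$, the errors add:

$$\mathbb E_x\prod_g W_g^i\le\mathbb E_x\prod_g\min\{1,\Psi_g\}+O(\zeta^\alpha).$$

Fix $x_{<i}$, and let $\Gamma$ be the set of sites with $\bar\Phi_g\le1$. Bound the factors outside $\Gamma$ by 1. Because $\sum_g U_g\le1$, Hölder's inequality over $x_i$ gives

$$\mathbb E_{x_i}\prod_{g\in\Gamma}\Psi_g\le\prod_{g\in\Gamma}\bar\Phi_g^{\,1-U_g}\prod_{e\in E_g,\ e\ni i}(\mathbb E_{x_i}Z_e)^{u_e}=\prod_{g\in\Gamma}\bar\Phi_g=\prod_g W_g^{i-1}.$$

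This proves (4). ∎

### A.4 Proof of Theorem 3.5

Under $P_1$, the sets $B_e$ are independent of the labels and templates. So $A$ is an answer with probability at least $2^{-\ell}$. We can therefore fix the random bits of the algorithm so that, with probability at least $\pi_0=2^{-\ell-1}$ under $P_1$, it outputs $A$ and has load at most $L$.

There are now at most $2^b$ blackboard transcripts. The data that produce a transcript $\omega$ form a rectangle $\prod_g\mathcal D_g^\omega$.

*Known tuples.* For a server $s$ and an atom $e\in E_g$, we define a set $K_{s,e}\subseteq R_e$ that depends only on $\omega$ and $D_g$. In the tuple model, it is the set of tuples of $R_e$ sent to $s$. In the bit model, it is the set of tuples that lie in $R_e$ for all data in $\mathcal D_g^\omega$ that produce the same message to $s$.

If $s$ outputs $A$, then $A_e\in K_{s,e}$. This is clear in the tuple model. In the bit model, we could otherwise change $D_g$ so as to remove $A_e$ without changing anything that $s$ sees, and $s$ would report a false answer.

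Let $J=L+b+\log_2(p\ell)+\ell+5$. Call the data *clean* if, at each site, $\varphi_i$ is injective for every variable $i$ that occurs at the site. Such a variable has at most $m$ template values. Hence the data fail to be clean with probability at most $\ell km^2/n\le\ell k/m$.

In the tuple model, load at most $L$ implies $|K_{s,e}|\le J$. In the bit model, for given $s$ and $e$, the transcripts and the messages of at most $L$ bits determine at most $2^{b+L+1}$ possible sets $K_{s,e}$. For any clean choice of labels, a fixed set of more than $J$ tuples is contained in $R_e$ with probability at most $2^{-J}$. So the probability that the data are clean, the load is at most $L$, and some $|K_{s,e}|$ exceeds $J$ is at most $p\ell\,2^{b+L+1-J}=\pi_0/8$.

Let $I_{s,e}=1$ if $\varphi(T^g_e)\in K_{s,e}$ and at most $J$ elements of $S_e$ are mapped into $K_{s,e}$. Let $I_{s,e}=0$ otherwise. For fixed $\omega$, this is a function of $(D_g,T^g_e)$. By (T1), its mean over an independent $T^g$ is at most $\varepsilon=J/(cm)$.

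Say that $s$ is *hit* if $I_{s,e}=1$ for all $g$ and all $e\in E_g$. We have shown that

$$P_1[\text{some server is hit}]\ge\pi_0-\pi_0/8-\ell k/m\ge\pi_0/2.\tag{7}$$

*Comparing the distributions.* Put $\beta=b+\ell+4$, so that $\zeta=O(m^{-\gamma/2})$. Call $\omega$ *typical* if $P_0(\omega)\ge2^{-\beta}$. The other transcripts have total $P_0$-probability at most $\pi_0/8$. For a typical $\omega$, every $\mathcal D_g^\omega$ has probability at least $2^{-\beta}$, so Section A.3 applies to these sets.

Write $\langle\cdot\rangle^g$ for $\langle\cdot\rangle_k$ at site $g$. The sites are independent given $A$, so Bayes' rule gives

$$P_1(\omega,\ A=x)=n^{-k}P_0(\omega)\prod_g\langle1\rangle^g(x).$$

For typical $\omega$, define the smaller quantity

$$\nu(\omega,x)=n^{-k}P_0(\omega)\prod_g\min\{1,\langle1\rangle^g(x)\},$$

and put $\nu(\omega,x)=0$ for the other transcripts. Lemma A.2 with $Y=1$ gives $\|\langle1\rangle^g-1\|_1\le k\zeta$. Hence $\nu$ has total mass at least $1-\pi_0/8-\ell k\zeta$. Replacing the law of $(\omega,A)$ by $\nu$ therefore lowers the probability of any event by at most $\pi_0/8+\ell k\zeta$.

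Let $I_{s,g}=\prod_{e\in E_g}I_{s,e}$. Given $\omega$ and $A=x$, the sites are still independent, and $s$ is hit with probability $\prod_g\langle I_{s,g}\rangle^g/\langle1\rangle^g$. Moreover,

$$\min\{1,\langle1\rangle^g\}\cdot\frac{\langle I_{s,g}\rangle^g}{\langle1\rangle^g}\le\min\{1,\langle I_{s,g}\rangle^g\}.$$

We apply Lemma A.3 for each typical $\omega$ and sum over the $p$ servers. This gives

$$P_1[\text{some server is hit}]\le\pi_0/8+\ell k\zeta+p\,\varepsilon^\chi+O(p\,\zeta^\alpha).\tag{8}$$

Since $p\le m^{1/C}$, the two terms that contain $\zeta$ sum to at most $\pi_0/8$ when $C$ is large enough. Comparing (7) with (8) yields $p\varepsilon^\chi\ge\pi_0/4$, that is, $J=\Omega(m/p^{1/\chi})$.

Finally, $J-L=O(\sqrt m)$, whereas $m/p^{1/\chi}\ge m^{1-1/C}$. Hence $L=\Omega(m/p^{1/\chi})$. ∎
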